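# Overestimating the bandwidth of a surface: a sharp dichotomy for the conditioning of Dirichlet kernel matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

The exponential feature matrix of points on a bandlimited surface is low-rank when the bandwidth is overestimated, and its null space identifies the surface. We determine how stable this structure is. We fix a hypersurface in the $n$-torus, given by its minimal polynomial, and let the side $L$ of a cubic feature support grow. The rank is asymptotic to $DL^{n-1}$, where $D$ is the sum of the coordinate degrees. We show that, for every sampling, the singular values beyond index $(\ell+\varepsilon)L^{n-1}$ are exponentially small. Here $\ell\le D$ is the total area of the coordinate projections of the surface, counted with multiplicity, and this constant is sharp. Under optimal sampling, the last nonzero singular value is $e^{-\beta L+o(L)}$. It is at least inverse polynomial if $\ell=D$. Otherwise $\beta>0$, which is the case whenever the surface has a bounded component. For planar curves, $\beta$ is the maximum of a Green potential. For smooth surfaces with $\ell<D$ and subexponentially many points, $e^{-\beta L}$ is the worst-case noise threshold of the eigenvector estimate of the null space.

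## 1. Introduction

Zero sets of bandlimited functions are used to model image edges [4, 5] and point clouds [1, 2, 3]. Poddar and Jacob [1] showed that a bandlimited curve can be recovered from exact samples even when its Fourier support $\Lambda$ is unknown. One evaluates the exponential features on a larger support $\Gamma$. With enough samples, the null space of the feature matrix consists of the multiples of the minimal polynomial, and the rank is $r=|\Gamma|-|\Gamma:\Lambda|$ [1, Propositions 2 and 3]. This motivates the use of the rank as a measure of bandwidth when the points are noisy. A guarantee of the same kind for noisy points would need a lower bound on the $r$-th singular value.

This paper finds the best such bound, up to subexponential factors, for a fixed surface and a growing cubic support. There are only two cases. If almost every axis-parallel line meets the surface as many times as the degree allows, then well chosen samples give an inverse polynomial bound. For every other surface, a fixed fraction of the nonzero singular values is exponentially small, whatever the number and position of the samples. The boundary of an isolated object always falls in the second case.

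For smooth surfaces in the second case, the decay rate is also the noise threshold of the eigenvector estimate of the null space. We give a formula for the rate in the plane and evaluate it for a family of ovals. The same rate governs the edge set incoherence of Ongie, Biswas and Jacob [5], which grows exponentially with the filter size for curves in the second case.

The closest earlier results are the rank and sampling theorems of [1, 2] and their extension by Zou and Jacob [3] to higher dimensions and random samples. These concern exact samples. In [5], the incoherence is bounded above under a separation hypothesis and is observed to be larger for smaller curves. Counting large singular values by a phase space volume goes back to Landau [6], and projected areas play this role in electromagnetics [7]. Exponential ill-conditioning is well understood for Vandermonde matrices on the circle [8, 9], and potential theory gives the rates in one variable [9, 10]. Sampling on real varieties is studied in [11], with a norm on the variety in place of the coefficient norm that the kernel imposes. We are not aware of an earlier version of the dichotomy or of the rate. The proofs borrow the dimension count of Altschuler and Parrilo [12], Fourier extension [13], Lagrange products in the style of Chung and Yao [14], and Siciak's extremal function on a variety [15].

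## 2. Bandlimited surfaces & conditioning

Let $n\ge2$ and $j=\sqrt{-1}$. We identify $\mathbf x\in\mathbb T^n=\mathbb R^n/\mathbb Z^n$ with the point $\mathbf z\in\mathbb C^n$ given by $z_i=e^{j2\pi x_i}$. Let $\psi(\mathbf z)$ be a nonconstant polynomial of degree $d_i$ in $z_i$, and put

$$V=\{\mathbf z\in\mathbb C^n:\psi(\mathbf z)=0\},\qquad S=V\cap\mathbb T^n,\qquad D=d_1+\dots+d_n .$$

We assume throughout that $\psi$ is *minimal*: it has no repeated factor, and each irreducible factor vanishes on an $(n-1)$-dimensional subset of $\mathbb T^n$. The surface $S$ may be reducible or singular. Constants may depend on $\psi$, but not on $L$ or on the samples.

Let $\Gamma=\{0,\dots,L-1\}^n$ with $L>\max_i d_i$. Let $\mathcal P_L$ be the polynomials with exponents in $\Gamma$, and let $\|p\|$ be the Euclidean norm of the coefficients. The annihilating filters of $S$ form the subspace $\mathcal N_L\subset\mathcal P_L$ of multiples of $\psi$. Its codimension is

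$$r=L^n-\prod_i(L-d_i)=DL^{n-1}+O(L^{n-2}).$$

For points $\mathbf X=[\mathbf x_1,\dots,\mathbf x_N]$, the feature matrix is $\Phi_\Gamma(\mathbf X)=[e^{j2\pi\mathbf k^T\mathbf x_i}]_{\mathbf k\in\Gamma,\,i\le N}$. Let $\sigma_1(\mathbf X)\ge\sigma_2(\mathbf X)\ge\cdots$ be the singular values of $\Phi_\Gamma(\mathbf X)/\sqrt{NL^n}$, padded with zeros. Their squares are the eigenvalues of the Dirichlet kernel matrix, scaled to unit trace. The best value that any sampling can give is

$$s_k(L)=\sup\{\sigma_k(\mathbf X):N\ge1,\ \mathbf X\subset S\}.$$

All propositions are proved in the Appendix.

### 2.1. Numerical rank: area versus bandwidth

A *line in direction $i$* is a circle in $\mathbb T^n$ along which only $x_i$ varies. Define

$$\ell=\sum_{i=1}^n\mathbb E\,\#\big(S\cap\text{a uniformly random line in direction }i\big)=\int_S\|\mathbf n\|_1\,d\mathcal H^{n-1}.$$

Here $\mathbf n$ is the unit normal, and the second equality is the area formula. A line in direction $i$ that is not contained in $S$ meets it at most $d_i$ times. Hence $0<\ell\le D$. We call $S$ *saturated* if $\ell=D$.

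**Proposition 1.** *Fix $t>0$ with $t\ne\ell$, and let $k=\lceil tL^{n-1}\rceil$. There is $c=c(\psi,t)>0$ such that the following holds for all large $L$.*

*(a) If $t>\ell$, then $s_k(L)\le e^{-cL}$.*

*(b) If $t<\ell$, then some set $\mathbf X\subset S$ of $k$ points has $\sigma_k(\mathbf X)\ge c/\sqrt k$.*

Since $\sum_i\sigma_i^2=1$, part (b) is optimal up to the constant. Thus the exact rank measures the bandwidth $D$, while the largest rank that can be seen at subexponential precision measures the area $\ell$.

### 2.2. The last nonzero singular value

Let $H(\mathbf z)=\prod_i\max(1,|z_i|)$. The following quantity measures how large a filter that is small on $S$ can be at the complex zeros of $\psi$:

$$B_L=\sup\Big\{\frac{|p(\mathbf z)|}{H(\mathbf z)^{L-1}}:\ \mathbf z\in V,\ p\in\mathcal P_L,\ \max_S|p|\le1\Big\}.$$

**Proposition 2.** *The limit $\beta=\lim_{L\to\infty}L^{-1}\log B_L$ exists in $[0,\infty)$, and $s_r(L)\le1/B_L$. There is a constant $A$ such that, for all large $L$, some set $\mathbf X\subset S$ of exactly $r$ points satisfies*

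$$\sigma_r(\mathbf X)\ge L^{-A}e^{-\beta L}.\tag{1}$$

*In particular, $s_r(L)=e^{-\beta L+o(L)}$. Moreover, $\beta=0$ if and only if $S$ is saturated.*

Hence no rate of decay between polynomial and exponential occurs.

To describe the two cases, call $\psi$ a *Lee–Yang polynomial* if it has no zero with all $|z_i|<1$ and none with all $|z_i|>1$. These polynomials and their reflections also appear in operator theory [16] and in the construction of crystalline measures [17].

**Proposition 3.** *(a) If the periodic extension of $S$ to $\mathbb R^n$ has a bounded connected component, then $S$ is not saturated.*

*(b) If $\psi$ is a Lee–Yang polynomial, then $S$ is saturated.*

*(c) If $n=2$, $\psi$ is irreducible and $S$ is saturated, then $\psi(z_1,z_2)$ or $z_2^{d_2}\psi(z_1,1/z_2)$ is a Lee–Yang polynomial.*

### 2.3. Planar curves: a formula for the rate

Let $n=2$. Let $\bar V$ be the closure of $V$ in $\mathbb P^1\times\mathbb P^1$, and let $W$ be its normalization. This is a compact Riemann surface with one component for each irreducible factor. The symmetry $z_i\mapsto1/\bar z_i$ lifts to $W$. Its fixed set $R$ is a finite union of analytic circles that meets every component. The set $R$ maps into $S$ and covers all its nonsingular points.

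Let $\nu$ be the sum of the pullbacks, under $z_1$ and $z_2$, of the uniform probability measure on the unit circle. The pullback under a constant function is taken to be zero. Counting preimages gives

$$\nu(W)=D,\qquad \nu(R)=\ell .$$

Normalize the Laplacian by $\Delta\log|z|=\delta_0$, so that $\Delta\log^+|z|$ is the uniform measure on the circle. Then $\nu$ has continuous local potentials, and there is a unique continuous function $u$ on $W$ with

$$\Delta u=-\nu\ \text{ on }W\setminus R,\qquad u=0\ \text{ on }R.\tag{2}$$

**Proposition 4.** *For $n=2$, $\beta=\max_Wu$.*

The function $u$ is the Green potential of the missing mass $D-\ell$. This mass lies at the complex points where axis-parallel lines meet the curve.

### 2.4. Null space recovery from noisy points

Given noisy points $\mathbf Y$, consider the quadratic form $\sum_i|p(\mathbf y_i)|^2$ on $\mathcal P_L$. Let $\hat{\mathcal N}(\mathbf Y)$ be the span of the eigenvectors of its $L^n-r$ smallest eigenvalues, with ties broken arbitrarily. This is the least squares estimate of the annihilating filters, with the true rank supplied. Let $\operatorname{err}(\mathbf Y)$ be the operator norm of the difference between the orthogonal projections onto $\hat{\mathcal N}(\mathbf Y)$ and $\mathcal N_L$.

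**Proposition 5.** *Assume that $\nabla\psi\ne0$ on $S$. There is $c_0=c_0(\psi)>0$ with the following properties.*

*(a) Let $0<\alpha<\beta$. For each $L$, take any $N\ge r$ points on $S$, with $N=e^{o(L)}$. For all large $L$, one can move a single point by $e^{-\alpha L}$ so that $\operatorname{err}(\mathbf Y)\ge c_0$.*

*(b) Let $\alpha>\beta$, and take the $r$ points in (1). If every point is moved by at most $e^{-\alpha L}$, then $\operatorname{err}(\mathbf Y)\le e^{-(\alpha-\beta)L+o(L)}$.*

## 3. Results

We evaluate the rate for the smooth ovals

$$\cos2\pi x_1+\cos2\pi x_2=a,\qquad0<a<2 .$$

Put $t_i=(z_i+z_i^{-1})/2$, so that $\psi=z_1z_2(t_1+t_2-a)$. As a quadratic in $z_2$, this polynomial is primitive and its discriminant has simple zeros. It is therefore irreducible, and hence minimal. We have $|\Lambda|=9$, $D=4$, $r=4L-4$ and $\ell=\frac4\pi\arccos(a-1)$.

Let $g(t)=\log|t+\sqrt{t^2-1}|\ge0$ be the Green function of $[-1,1]$. Then $g(t_i)/2=\log^+|z_i|-\frac12\log|z_i|$, and $R=\{t_1\in[a-1,1]\}$. The function

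$$u=g\Big(\frac{t_1-t_2}{2-a}\Big)-\frac{g(t_1)+g(t_2)}2$$

vanishes on $R$ and is bounded near $t_1=\infty$. Its first term is harmonic at all finite points off $R$. Hence it solves (2).

As a function of $t_1$ on the Riemann sphere, $u$ is harmonic outside $[-1,1+a]$ and symmetric under $t_1\mapsto a-t_1$. On $(1,1+a)$ its derivative is

$$\frac1{\sqrt{(t_1-1)(t_1+1-a)}}-\frac1{2\sqrt{t_1^2-1}}>0 .$$

The maximum is thus attained at $(t_1,t_2)=(1+a,-1)$, and

$$\beta=\operatorname{arccosh}\frac{2+a}{2-a}-\frac12\operatorname{arccosh}(1+a).$$

For these curves there is also a bound without asymptotics. Let $L=2m+1\ge3$. On the line $t_1+t_2=a$, the monomials $t_1^{k_1}t_2^{k_2}$ with $k_1,k_2\le m$ span all polynomials of degree at most $2m$. Hence the Chebyshev polynomial $T_{2m}((t_1-t_2)/(2-a))$ agrees on this line with a combination $P$ of these monomials. The filter $(z_1z_2)^mP$ lies in $\mathcal P_L$ and is bounded by $1$ on $S$. Evaluating it at $(t_1,t_2)=(1+a,-1)$ gives $B_L\ge\frac12e^{\beta(L-1)}$. Therefore

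$$\sigma_r(\mathbf X)\le2e^{-\beta(L-1)}\qquad\text{for all odd }L\ge3\text{ and all }\mathbf X\subset S.\tag{3}$$

The oval with $a=1$ spans half the width of the domain. It has $\ell=D/2$ and $e^\beta\approx3.017$. For an $11\times11$ support, the size used in [1, Fig. 2], (3) gives $\sigma_r<3.3\times10^{-5}$. For a $35\times35$ support it gives $\sigma_r<10^{-16}$.

We now turn to the incoherence $\rho$ of a planar edge set [5, Definition 9]. For an $L\times L$ filter, it is the minimum of $1/(r\sigma_r(\mathbf X)^2)$ over sets of $r$ points on the curve. Proposition 2 gives

$$\rho=e^{2\beta L+o(L)},$$

and shows that $\rho$ is polynomially bounded exactly when the curve is saturated. For the oval with $a=1$ and $L=11$, (3) gives $\rho>2\times10^7$.

The guarantee in [5, Theorem 4] requires the sampled fraction of the Fourier grid to exceed a constant times $\rho r/L^2$. For an unsaturated edge set, this requirement exceeds one for all large filters. This is a limit on that guarantee, and does not show that the algorithm of [5] fails.

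## 4. Conclusion

For a fixed surface and growing cubic supports, the rank and null space results of [1] hold with a polynomial spectral gap exactly for saturated surfaces. For all other surfaces the best gap is $e^{-\beta L+o(L)}$ with $\beta>0$, and additional samples do not improve this rate. These statements concern unweighted exponential features. They do not cover Gaussian weights or the regime in which $\Lambda$ grows with $\Gamma$, and they do not prevent the surface from being located approximately at higher noise levels.

## Appendix: proofs

We first record some consequences of minimality. The torus is totally real, so a variety of complex dimension at most $n-2$ meets it in real dimension at most $n-2$. Hence every polynomial that vanishes on $S$ is divisible by $\psi$.

Applied to $\mathbf z^{\mathbf d}\overline{\psi(1/\bar{\mathbf z})}$, this gives the symmetry $z_i\mapsto1/\bar z_i$. It also shows that $e^{-j\pi\mathbf d^T\mathbf x}\psi$ is a constant multiple of a real function. Thus $S$ is a real-analytic hypersurface away from $S\cap\{\nabla\psi=0\}$. The latter set has dimension at most $n-2$, since $\psi$ has no repeated factor. Being compact and algebraic, $S$ has finite area.

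For each $i$ with $d_i\ge1$, let $a_i$ be the leading coefficient of $\psi$ in $z_i$. Let $R_i$ be the resultant of $\psi$ and $\partial_i\psi=\partial\psi/\partial z_i$ with respect to $z_i$. Both are nonzero polynomials in the other variables, and $R_i$ lies in the ideal $(\psi,\partial_i\psi)$. In particular, $\psi$ has $d_i$ simple complex roots on almost every line in direction $i$.

We write $\varphi_m(x)=\frac1m\sum_{k=0}^{m-1}e^{j2\pi kx}$. It satisfies $\|\varphi_m\|^2=1/m$ and $|\varphi_m(x)|\le\min(1,1/(2m|x|))$ for $|x|\le1/2$.

### A. Proof of Proposition 1(a)

**Lemma 6.** *Fix $0<\eta<1$, and let $I_\eta=[-\frac{1-\eta}2,\frac{1-\eta}2]$. There are $C_\eta,c_\eta>0$ with the following property. Let $F$ be holomorphic and bounded by $1$ on the unit polydisc of $\mathbb C^{n-1}$, and let $M\ge1$. Then some trigonometric polynomial with integer frequencies in $[-M,M]^{n-1}$ approximates $F$ within $C_\eta e^{-c_\eta M}$ on $I_\eta^{n-1}$.*

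*Proof.* The map $w=e^{j2\pi v}$ sends $I_\eta$ to a proper arc of the circle. On a small neighbourhood $U$ of this arc, its inverse is holomorphic with $|v|<1$. By Hilbert's lemniscate theorem [18], there are a polynomial $q$ and $\varrho>1$ such that $|q|\le1$ on the arc and $\{|q|\le\varrho\}\subset U$. For $w$ on the arc and $|q(\zeta)|=\varrho$,

$$\frac1{\zeta-w}=\frac{q(\zeta)^m-q(w)^m}{(\zeta-w)\,q(\zeta)^m}+O(\varrho^{-m}).$$

The first term on the right is a polynomial in $w$ of degree less than $m\deg q$. Insert this in each variable of Cauchy's formula for $F$, with $m=\lfloor M/\deg q\rfloor$. ∎

For $E\subset S$, let $\omega(E)$ be the infimum of the numbers $t$ with the following property. For some $c>0$ and all large $L$, there is a space of functions on $E$, of dimension at most $tL^{n-1}$, that approximates every $\mathbf z^{\mathbf k}$, $\mathbf k\in\Gamma$, uniformly within $e^{-cL}$. The set function $\omega$ is monotone and finitely subadditive.

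It suffices to show $\omega(S)\le\ell$. Indeed, for $\ell<t'<t$, every $\Phi_\Gamma(\mathbf X)$ is then entrywise within $e^{-cL}$ of a matrix of rank at most $t'L^{n-1}$. After division by $\sqrt{NL^n}$, the difference has Frobenius norm at most $e^{-cL}$.

**Step 1: $\omega(E)\le C\,\mathcal H^{n-1}(E)$ for compact $E\subset S$.** Suppose first that $E$ lies in a ball of radius $\delta$, with centre $\boldsymbol\zeta$ in the $\mathbf z$ coordinates. On $E$ we have $z_i=\zeta_i(1+w_i)$ with $|w_i|\le2\pi\delta$.

For $k<L$, the polynomial $(1+w)^k$ is bounded by $e^{4\pi\delta L}$ on $|w|\le4\pi\delta$. Let $m=\lceil20\delta L\rceil$. By Cauchy's estimates, dropping its terms of degree at least $m$ changes it on $|w|\le2\pi\delta$ by at most

$$2^{1-m}e^{4\pi\delta L}\le2e^{-\delta L}.$$

Multiplying $n$ such truncations shows that $\mathcal P_m$ approximates every $\mathbf z^{\mathbf k}$ on $E$ within $Ce^{-\delta L}$. The restriction of $\mathcal P_m$ to $S$ has dimension $m^n-\prod_i(m-d_i)\le Dm^{n-1}$. Hence $\omega(E)\le D(20\delta)^{n-1}$.

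A general compact $E$ has finite covers by open balls with $\sum\delta^{n-1}\le C\mathcal H^{n-1}(E)+\varepsilon$, for every $\varepsilon>0$. Subadditivity completes the step.

**Step 2: analytic patches.** Let $Q\subset\mathbb R^{n-1}$ be a closed cube. Let $\gamma$ be a real-analytic parametrization of a smooth part of $S$, defined near $Q$ and lifted to $\mathbb R^n$. The zonotope $Z(\mathbf s)=\gamma'(\mathbf s)^T[0,1]^n$ has volume $J(\mathbf s)$ equal to the sum of the absolute values of the maximal minors of $\gamma'(\mathbf s)$. We claim that

$$\omega(\gamma(Q))\le\int_QJ=\int_{\gamma(Q)}\|\mathbf n\|_1\,d\mathcal H^{n-1}.\tag{4}$$

Fix $\eta$, and divide $Q$ into cubes of side $\delta$. Consider one of them, with centre $\mathbf s$. For $\mathbf k\in\Gamma$, let $\mathbf b\in\mathbb Z^{n-1}$ be a nearest integer point to $\delta\gamma'(\mathbf s)^T\mathbf k$, and write

$$e^{j2\pi\mathbf k^T\gamma(\mathbf s+\delta\mathbf v)}=e^{j2\pi\mathbf b^T\mathbf v}F_{\mathbf k}(\mathbf v).$$

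For small $\delta$ and complex $\mathbf v$ in the unit polydisc, we have $\gamma(\mathbf s+\delta\mathbf v)=\gamma(\mathbf s)+\delta\gamma'(\mathbf s)\mathbf v+O(\delta^2)$. Thus $|F_{\mathbf k}|\le Ce^{C\delta^2L}$ there, with $C$ independent of $\delta$.

Apply Lemma 6 with $M=\lceil\delta^{3/2}L\rceil$. The error on $I_\eta^{n-1}$ is at most

$$CC_\eta\exp\big(C\delta^2L-c_\eta\delta^{3/2}L\big),$$

which is exponentially small in $L$ once $\delta$ is small enough.

As $\mathbf k$ ranges over $\Gamma$, the unit cubes centred at the frequencies used lie in $\delta LZ(\mathbf s)+[-M-1,M+1]^{n-1}$. For large $L$, the number of these frequencies is therefore at most $(\delta L)^{n-1}(J(\mathbf s)+O(\sqrt\delta))$.

The part of $\gamma(Q)$ outside the sets $\gamma(\mathbf s+\delta I_\eta^{n-1})$ has a closure of area $O(\eta)$, and Step 1 applies to it. Summing over the small cubes gives

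$$\omega(\gamma(Q))\le\sum_{\mathbf s}\delta^{n-1}J(\mathbf s)+O(\sqrt\delta)+O(\eta).$$

Let $\delta\to0$ and then $\eta\to0$ to obtain (4).

**Step 3.** The singular set has zero area. Hence finitely many disjoint patches $\gamma(Q)$ cover all of $S$ except for area $\varepsilon$. Apply (4) to the patches, and Step 1 to the compact complement of their relative interiors. This gives $\omega(S)\le\ell+C\varepsilon$ for every $\varepsilon>0$. ∎

### B. Proof of Proposition 1(b)

Fix a small $\eta>0$. Put $M=\lfloor(1-\eta)L\rfloor$ and $m=L-M$. Consider the grid $\boldsymbol\theta+M^{-1}\mathbb Z^n$, with $\boldsymbol\theta$ uniform on $\mathbb T^n$. Call $\mathbf y\in S$ a *node of type $i$* if:

- it lies on a grid line in direction $i$;
- $\operatorname{dist}(M(y_i-\theta_i),\mathbb Z)\ge\eta$;
- no other point of $S$ on that line is within distance $\eta$ of $\mathbf y$.

Define $\ell_\eta$ like $\ell$, but count only intersections that satisfy the last condition. Then $\ell_\eta\uparrow\ell$ as $\eta\downarrow0$. Each of the $M^{n-1}$ grid lines in direction $i$ is uniformly distributed and independent of $\theta_i$. The expected number of nodes is thus $(1-2\eta)M^{n-1}\ell_\eta$. For small $\eta$ and large $L$, this exceeds $k$. Choose a grid with at least $k$ nodes, and let $\mathbf X$ consist of $k$ of them.

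For a node $\mathbf y$ of type $i$, define $p_{\mathbf y}\in\mathcal P_L$ by

$$p_{\mathbf y}(\mathbf x)=\varphi_m(x_i-y_i)\,\frac{e^{j2\pi M(x_i-\theta_i)}-1}{e^{j2\pi M(y_i-\theta_i)}-1}\,\prod_{l\ne i}\varphi_M(x_l-y_l).$$

Then $p_{\mathbf y}(\mathbf y)=1$. The fraction is bounded by $1/(2\eta)$ and vanishes at all nodes of other types. The product vanishes at nodes of type $i$ on other lines. There are fewer than $d_i$ other nodes on the same line, and $|p_{\mathbf y}|\le1/(4m\eta^2)$ at each. Hence the matrix $[p_{\mathbf y}(\mathbf y')]$ is $I+O(1/L)$ in operator norm.

We also have $\|p_{\mathbf y}\|^2\le(2\eta)^{-2}m^{-1}M^{1-n}$. Functions of the same type on different lines are orthogonal. The map $T:\mathbf c\mapsto\sum_{\mathbf y}c_{\mathbf y}p_{\mathbf y}$ therefore has norm $O(L^{-n/2})$. Since $\Phi_\Gamma(\mathbf X)^TT=I+O(1/L)$, the $k$-th singular value of $\Phi_\Gamma(\mathbf X)$ is at least $cL^{n/2}$. ∎

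### C. Proof of Proposition 2

The main step is to show that division by $\psi$ is stable when the complex zeros are included. Write $\|p\|_V=\sup_V|p|/H^{L-1}$.

**Lemma 7.** *There is $A_0$ such that, for all large $L$ and all $p\in\mathcal P_L$,*

$$L^{-n/2}\|p\|_V\le\operatorname{dist}(p,\mathcal N_L)\le L^{A_0}\|p\|_V .$$

*If $S$ is saturated, then also $\operatorname{dist}(p,\mathcal N_L)\le L^{A_0}\max_S|p|$.*

*Proof.* By Cauchy–Schwarz, $|p(\mathbf z)|\le L^{n/2}H(\mathbf z)^{L-1}\|p\|$. Subtracting an element of $\mathcal N_L$ does not change $p$ on $V$. This gives the first inequality.

**Choice of a grid.** Let $G=\boldsymbol\theta+L^{-1}\mathbb Z^n$ with $\boldsymbol\theta$ uniform. On $G$ we have $z_i^L=\xi_i$, where $\xi_i=e^{j2\pi L\theta_i}$.

For every nonzero polynomial $F$, the function $|F|^{-\varepsilon}$ is integrable on $\mathbb T^n$ for small $\varepsilon>0$. To see this, factor $F$ in one variable and apply Hölder's inequality to the linear factors. Then use induction on the leading coefficient. Apply this to $F=\psi\prod_{i:\,d_i\ge1}a_iR_i$. By Markov's inequality and a union bound, with probability at least $2/3$,

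$$|\psi|,\ |a_i|,\ |R_i|\ \ge L^{-O(1)}\quad\text{on }G.\tag{5}$$

In this event $\psi$ has $d_i$ simple complex roots on every grid line in direction $i$. We regard each as a point $\mathbf w\in V$, so that $H(\mathbf w)=\max(1,|w_i|)$. The bound on $a_i$, and then the fact that $R_i\in(\psi,\partial_i\psi)$, give

$$H(\mathbf w)\le L^{O(1)},\qquad|\partial_i\psi(\mathbf w)|\ge L^{-O(1)}.\tag{6}$$

The roots on lines in direction $i$ do not depend on $\theta_i$. If $\vartheta$ is the angle between $\xi_i$ and $w_i^L$, then $|\xi_i-w_i^L|\ge H(\mathbf w)^L|\sin\vartheta|$. Thus $|\xi_i-w_i^L|<\delta H(\mathbf w)^L$ has probability at most $\delta$, for $0<\delta<1$. There are at most $DL^{n-1}$ roots. With probability at least $2/3$, all of them satisfy

$$|\xi_i-w_i^L|\ge\frac{H(\mathbf w)^L}{3DL^{n-1}}.\tag{7}$$

Fix a grid that satisfies (5)–(7). If $S$ is saturated, all the roots lie on $S$ almost surely, and we require this as well. Let $b$ be the maximum of $|p(\mathbf w)|/H(\mathbf w)^{L-1}$ over the roots. Both remaining claims follow if $\operatorname{dist}(p,\mathcal N_L)\le L^{O(1)}b$.

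**Division on the grid.** Restriction to $G$ is an isometry from $\mathcal P_L$ onto the functions on $G$ with the root mean square norm. Let $f\in\mathcal P_L$ agree with $p/\psi$ on $G$. On a grid line in direction $i$, partial fractions give

$$\frac p\psi=q_0(z_i)+\sum_{\mathbf w}\frac{p(\mathbf w)}{\partial_i\psi(\mathbf w)\,(z_i-w_i)},\qquad\deg q_0<L-d_i .$$

At the grid points of this line,

$$\frac1{z_i-w_i}=\frac1{\xi_i-w_i^L}\sum_{k=0}^{L-1}w_i^{L-1-k}z_i^k .$$

By (6) and (7), the coefficients of $z_i^k$ with $k\ge L-d_i$ in the restriction of $f$ to the line are at most $L^{O(1)}b$.

Let $\Pi_i$ be the orthogonal projection onto the monomials with $k_i<L-d_i$, which is the identity if $d_i=0$. Averaging over the grid lines gives $\|f-\Pi_if\|\le L^{O(1)}b$. Put $q=\Pi_1\cdots\Pi_nf$. Then $\psi q\in\mathcal N_L$, and $p-\psi q=\psi(f-q)$ on $G$. Therefore

$$\|p-\psi q\|\le\max_{\mathbb T^n}|\psi|\,\sum_i\|f-\Pi_if\|\le L^{O(1)}b.\qquad∎$$

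**Existence of $\beta$.** Clearly $B_L\ge1$. Given $p$ and a point $\mathbf z\in V$, multiply $p$ by those variables whose modulus at $\mathbf z$ exceeds $1$. This shows $B_{L+1}\ge B_L$. Taking powers of $p$ gives $B_{km+1}\ge B_{m+1}^k$. It follows that $m^{-1}\log B_{m+1}$ converges to its supremum $\beta$, so $B_L\le e^{\beta L}$.

For finiteness we use Sadullaev's theorem [15]. It states that if $E$ is a compact nonpluripolar subset of an irreducible affine variety, and $E'$ is any compact subset of that variety, then $\max_{E'}|p|\le C^{\deg p}\max_E|p|$ for all polynomials $p$.

In each irreducible component of $V$, the set $S$ contains a totally real analytic submanifold of dimension $n-1$ in the regular part. It is therefore nonpluripolar in that component. Hence $|p|\le C^L\max_S|p|$ on the part of $V$ in the closed unit polydisc, for all $p\in\mathcal P_L$. Apply this to the $2^n$ minimal polynomials obtained from $\psi$ by inverting a subset of the variables, and reverse $p$ in the same variables. We obtain $B_L\le C^L$.

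**The singular value.** Let $\|p\|_{\mathbf X}$ be the root mean square of $p$ over $\mathbf X\subset S$. Evaluation at $\mathbf X$ vanishes on $\mathcal N_L$, which has codimension $r$. Hence

$$\sigma_r(\mathbf X)=\min_{p\notin\mathcal N_L}\frac{\|p\|_{\mathbf X}}{L^{n/2}\operatorname{dist}(p,\mathcal N_L)}.\tag{8}$$

By Lemma 7, the quotient is at most $\max_S|p|/\|p\|_V$. This proves $s_r(L)\le1/B_L$. The inequality used here holds for every $L>\max_i d_i$.

Conversely, fix a basis of the $r$-dimensional space $\mathcal P_L|_S$. Choose $r$ points of $S$ that maximize the modulus of its evaluation determinant (Fekete points). By Cramer's rule, their Lagrange functions are bounded by $1$ on $S$, so $\max_S|p|\le r\|p\|_{\mathbf X}$. Lemma 7 gives

$$\operatorname{dist}(p,\mathcal N_L)\le L^{A_0}B_L\,r\,\|p\|_{\mathbf X},$$

and (1) follows from (8).

**The dichotomy.** If $S$ is saturated, Lemma 7 gives $B_L\le L^{A_0+n/2}$, so $\beta=0$. Otherwise, choose $t\in(\ell,D)$. For large $L$ we have $r\ge\lceil tL^{n-1}\rceil$, and Proposition 1(a) gives $s_r(L)\le e^{-cL}$. By (1), $\beta\ge c>0$. ∎

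### D. Proof of Proposition 3

(a) Let $K$ be a bounded component. It is compact, and it is relatively open in the periodic extension because real algebraic sets are locally connected. Choose $\mathbf x\in K$ with the largest second coordinate. The entire function $\xi\mapsto\psi(\mathbf x+\xi\mathbf e_1)$ vanishes at $0$. It is not identically zero, since $K$ is bounded.

By Hurwitz's theorem, $\psi(\mathbf x'+\xi\mathbf e_1)$ has a zero $\xi$ near $0$ for every $\mathbf x'$ near $\mathbf x$. If $x_2'>x_2$, this zero is not real, since it would give a point of $K$ with a larger second coordinate. Thus an open set of lines in direction $1$ meets $S$ fewer than $d_1$ times, and $\ell<D$.

(b) Let the variables other than $z_i$ approach the unit circle from inside, and then from outside. By Hurwitz's theorem, the restriction of $\psi$ to a line in direction $i$ either vanishes identically or has all its roots on the unit circle. Almost every such line has $d_i$ simple roots, so $\ell=D$.

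(c) If $d_1d_2=0$, then $\psi$ is a multiple of $z_i-\zeta$ with $|\zeta|=1$, which is Lee–Yang. Otherwise $z_1$ and $z_2$ are nonconstant on the connected surface $W$. Saturation means that $\nu$ is carried by $R$. Hence $\{|z_1|=1\}=\{|z_2|=1\}=R$.

By Klein's theorem, the complement of the fixed set of an antiholomorphic involution of a connected compact Riemann surface has at most two components. These must be $\{|z_1|<1\}$ and $\{|z_1|>1\}$, and the same holds for $z_2$. So $\{|z_1|<1\}$ equals either $\{|z_2|>1\}$ or $\{|z_2|<1\}$. These are the two stated alternatives. ∎

### E. Proof of Proposition 4

Let $\mathcal L$ be the pullback of $\mathcal O(1,1)$ to $W$. A polynomial $p\in\mathcal P_{m+1}$ gives a section of $\mathcal L^m$, and $|p|_H=|p|/H^m$ defines a continuous metric on this bundle. On a component of $W$, every nonzero holomorphic section $f$ of $\mathcal L^m$ satisfies

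$$\Delta\log|f|_H=\operatorname{div}(f)-m\nu.\tag{9}$$

**Upper bound.** Let $p\in\mathcal P_{m+1}$ with $\max_S|p|\le1$. By (2) and (9), $m^{-1}\log|p|_H-u$ is subharmonic off $R$ and nonpositive on $R$. The maximum principle gives $B_{m+1}\le e^{m\max u}$. Hence $\beta\le\max u$.

**Lower bound.** Fix a component $W_0$, of genus $g_0$. The degree of $\mathcal L$ on it is $D_0=\nu(W_0)$. By the minimum principle, $u\ge0$.

Let $h$ be a continuous local potential of $\nu$. Then $u+h$ is harmonic off $R$. At points of $R$ it satisfies the submean inequality, because $h$ does and $u$ attains its minimum there. Thus $\mu=\Delta u+\nu$ is a positive measure carried by $R$, with mass $D_0$ on $W_0$.

Choose effective divisors $E_m$ on $R\cap W_0$, of degree $mD_0-g_0$, with $E_m/m\to\mu$ weakly on $W_0$. By the Riemann–Roch theorem, some nonzero section $f_m$ of $\mathcal L^m$ on $W_0$ vanishes on $E_m$. It has only $g_0$ further zeros, so $\operatorname{div}(f_m)/m\to\mu$.

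Scale $f_m$ so that $v_m=m^{-1}\log|f_m|_H$ has the same mean as $u$ for a fixed smooth area form on $W_0$. By (9), the measures $\Delta(v_m-u)$ tend weakly to zero and have bounded total variation. The Green operator of $W_0$ is compact from measures to $L^1$, so $v_m\to u$ in $L^1$. Hartogs' lemma, applied locally to $v_m+h$, gives

$$\limsup_{m\to\infty}\ \max_{R\cap W_0}v_m\le0 .$$

Pass to a subsequence along which $v_m\to u$ almost everywhere. Extend $f_m$ by zero to the other components.

It remains to turn these sections into polynomials. Fix $m_0$ and $q\in\mathcal P_{m_0+1}$ that lies in the conductor ideal of $W\to\bar V$ and does not vanish identically on $W_0$. Such a $q$ exists because $\mathcal O(1,1)$ is ample and the conductor vanishes only at the finitely many singular points. Then $qf_m$ descends to $\bar V$. For large $m$, Serre's vanishing theorem shows that it is the restriction of some $p_m\in\mathcal P_{m+m_0+1}$.

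The polynomial $p_m$ vanishes at the singular points of $S$, and all other points of $S$ come from $R$. Hence $\max_S|p_m|\le e^{o(m)}$. At almost every point of $W_0$ we have $|p_m|_H=e^{mu+o(m)}$. Therefore $\beta\ge u$ almost everywhere on $W_0$, and everywhere by continuity. Since $W_0$ was arbitrary, $\beta\ge\max_Wu$. ∎

### F. Proof of Proposition 5

Let $E_{\mathbf X}=\Phi_\Gamma(\mathbf X)^T$ be the evaluation map. Put $\epsilon=e^{-\alpha L}$, and let $\tau=\sqrt{NL^n}\,\sigma_r(\mathbf X)$ be the $r$-th singular value of $E_{\mathbf X}$.

(a) The first $r$ rows of $E_{\mathbf X}$ have least singular value at most $\tau$. So there is a unit vector $\mathbf c\in\mathbb C^r$ with

$$\Big|\sum_{i\le r}c_i\,p(\mathbf x_i)\Big|\le\tau\|p\|\qquad\text{for all }p\in\mathcal P_L.\tag{10}$$

Relabel the points so that $|c_1|\ge r^{-1/2}$. By compactness of $S$, some coordinate $l$ has $|\partial\psi/\partial x_l|\ge c$ at $\mathbf x_1$, where $c>0$ depends only on $\psi$. Form $\mathbf Y$ by replacing $\mathbf x_1$ with $\mathbf y_1=\mathbf x_1+\epsilon\mathbf e_l$. The functional $\lambda(p)=p(\mathbf y_1)-p(\mathbf x_1)$ has norm at most $2\pi\epsilon L^{1+n/2}$ on $\mathcal P_L$. We show that it is small on $\hat{\mathcal N}(\mathbf Y)$ and large on $\mathcal N_L$.

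Since $E_{\mathbf Y}-E_{\mathbf X}$ has rank one, the $(r+1)$-th singular value of $E_{\mathbf Y}$ is at most $\tau$. A unit vector $p\in\hat{\mathcal N}(\mathbf Y)$ thus has $\|E_{\mathbf Y}p\|\le\tau$. In particular $|p(\mathbf y_1)|\le\tau$, and (10) gives $|p(\mathbf x_1)|\le2\sqrt r\,\tau$. Hence $\lambda$ has norm at most $3\sqrt r\,\tau$ on $\hat{\mathcal N}(\mathbf Y)$.

Now take coordinates centred at $\mathbf x_1$, and let $m=\lfloor L/4\rfloor$. For large $L$, the filter $p_0=\psi\prod_i\varphi_m(x_i)^2$ lies in $\mathcal N_L$. Since $|\psi(\mathbf x)|\le C|\mathbf x|$, the decay of $\varphi_m$ gives $\|p_0\|\le CL^{-1-n/2}$. Also $|\lambda(p_0)|=|\psi(\mathbf y_1)||\varphi_m(\epsilon)|^2\ge c\epsilon/2$ for large $L$. So $\lambda$ has norm at least $c'\epsilon L^{1+n/2}$ on $\mathcal N_L$, where $c'>0$ depends only on $\psi$.

Decompose $p_0/\|p_0\|$ into its projection onto $\hat{\mathcal N}(\mathbf Y)$ and a remainder of norm at most $\operatorname{err}(\mathbf Y)$. This gives

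$$c'\epsilon L^{1+n/2}\le3\sqrt r\,\tau+2\pi\epsilon L^{1+n/2}\operatorname{err}(\mathbf Y).$$

By Proposition 2 and $N=e^{o(L)}$, we have $\sqrt r\,\tau\le e^{-\beta L+o(L)}=o(\epsilon)$. Therefore $\operatorname{err}(\mathbf Y)\ge c'/(4\pi)$ for large $L$.

(b) Here $N=r$, so $E_{\mathbf Y}$ vanishes on $\hat{\mathcal N}(\mathbf Y)$. For a unit vector $p$ in this space, (8) gives

$$\tau\operatorname{dist}(p,\mathcal N_L)\le\|E_{\mathbf X}p\|\le\|E_{\mathbf X}-E_{\mathbf Y}\|\le2\pi\sqrt n\,\epsilon L\sqrt{NL^n}.$$

The two subspaces have equal dimension, so $\operatorname{err}(\mathbf Y)$ is the maximum of these distances. Thus $\operatorname{err}(\mathbf Y)\le2\pi\sqrt n\,\epsilon L/\sigma_r(\mathbf X)$, and (1) completes the proof. ∎
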